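\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}

\title{A Short Proof of Covariance Concentration for the Cyclically Monotone Copula with Bi-Lipschitz Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cyclically monotone copula graphical model, the latent covariance matrix is estimated by optimally assigning the observations at each node to a Gaussian sample. For Brenier potentials that are strongly convex and have Lipschitz gradients, Zhang, Li and Xue (2024) proved a concentration inequality for the blocks of the Winsorized estimator. We give a short proof under the same assumptions. After a shifted square root is taken, the error of a sample covariance matrix is a globally Lipschitz function of the data. The theorem then follows from one application of the Gaussian concentration inequality, the only result we quote without proof. The argument also gives a stronger bound, which holds with or without Winsorization. For a fixed number of attributes and fixed regularity constants, it yields uniform consistency over $p$ nodes from $n$ observations when $\log p=o(n)$, in place of $\log p=o(n/\log^2 n)$.
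\end{abstract}

\section{Introduction}

A multi-attribute graphical model describes the conditional independence relations among $p$ random vectors of dimension $d$. For Gaussian data these relations are the zero blocks of the precision matrix, which can be estimated from a blockwise accurate covariance estimate \citep{kolar}. For scalar nodes, \citet{liu} relaxed Gaussianity by allowing an unknown monotone transformation of each variable. \citet{zlx} extended this to vector nodes, with optimal transport maps as the transformations. Their main result (Theorem 1 there) concerns the sample covariance matrix $\hat\Sigma$ of the estimated Gaussian scores, Winsorized at $\sqrt{2\log n}$. Under their standing assumptions (A1) and (A2), which make the transport maps bi-Lipschitz, it states that
\begin{equation}\label{eq:target}
\PP\left(\fn{\hat\Sigma_{jk}-\Sigma_{jk}}\ge\varepsilon\right)
\le C\exp\left\{-c\,\frac{n}{d\log^2 n}\left[\big(\varepsilon-Cr_n\sqrt{\log n}\big)_+\right]^2\right\},
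\end{equation}
and that the maximum over $j,k$ obeys the same bound multiplied by $p^2$. Here $c,C>0$ do not depend on $n$ or $p$, and
\[
r_n=n^{-\frac1{4\vee d}}(\log n)^{\zeta_d},\qquad \zeta_4=\tfrac12,\qquad \zeta_d=0\ \text{ for } d\ne4 .
\]

Their route to \eqref{eq:target} starts from stability bounds in semi-dual form (their Lemma 1). It continues with a concentration inequality for the estimated maps (their Lemma 2) and one for the Winsorized maps (their Corollary 1), and then passes from the maps to the covariance matrix. The details are in a supplement that we have not seen, so our comparison is with the argument as laid out in their Section 5. We know of no other proof of \eqref{eq:target}.

The obstacle to a direct proof is that a covariance matrix is quadratic in the data, while the optimal assignment is not even continuous. We deal with both by measuring the error on the scale
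\[
\psi(t)=\sqrt{4+t}-2 .
\]
On this scale, the error of a sample covariance matrix is an $n^{-1/2}$-Lipschitz function of the data matrix, as one sees by completing a square. Hence $\psi(\fn{\hat\Sigma_{jk}-\Sigma_{jk}})$ lies below a single Lipschitz function of independent Gaussian variables, in which neither the assignments nor the unknown maps appear. Only the mean of that function has to be computed. We need no tail bound for the estimated maps, the Winsorization error, the sample means or the Gaussian sample covariance, and no splitting into good and bad events. Boundedness of the scores is used only at the very end, to put the result in the form \eqref{eq:target}.

The two transport estimates that enter the proof are known, and we include short proofs of both. Lemma \ref{lem:stab} is the final upper bound in Lemma 1 of \citet{zlx}. We prove it by a finite version of the Bregman divergence argument of \citet[Theorem 6]{manole}; see also \citet{bm}. Lemma \ref{lem:match} is the Gaussian case of the rate of \citet{fg}. We prove it by greedy matching, following the multiscale method of \citet{dudley} and \citet{dss}.

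Taking a square root before applying Gaussian concentration is familiar for extreme eigenvalues of sample covariance matrices \citep{ds,bf}. Lemma \ref{lem:root} adapts this device to the estimation error, which \citet{kl} treat in operator norm by a cutoff. The closest recent work is \citet{zhao}, on scalar nodes with deterministic normal scores. That paper applies Gaussian concentration to the matching error, dispenses with Winsorization, allows $\log p=o(n)$, and obtains a sharper rate than ours for $d=1$. It relies on the invariance of ranks under monotone maps, which fails for optimal assignments when $d\ge2$.

Sections \ref{sec:back} and \ref{sec:est} describe the model and the estimator. Section \ref{sec:rate} states three lemmas and the theorem, and Section \ref{sec:concl} concludes. The Supplementary Material that follows contains all the proofs.

\section{Background}\label{sec:back}

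\subsection{Cyclically Monotone Copula Model}

Let $X=(X_1\trans,\dots,X_p\trans)\trans$ with $X_j\in\R^d$, and let $Q=N(0,I_d)$. In the model of \citet{zlx} there are convex functions $\varphi_j$ on $\R^d$, the Brenier potentials, whose gradients $T_j=\nabla\varphi_j$ satisfy
\[
\big(T_1(X_1)\trans,\dots,T_p(X_p)\trans\big)\trans\sim N(0,\Sigma).
\]
The matrix $\Sigma$ has $d\times d$ blocks $\Sigma_{jk}$, with $\Sigma_{jj}=I_d$. Thus $T_j$ is the optimal transport map from the law of $X_j$ to $Q$. The graph is read from the nonzero blocks of $\Sigma^{-1}$, although we shall not need $\Sigma$ to be invertible.

\subsection{Optimal Matching and Gaussian Concentration}

We write $\|\cdot\|$, $\fn{\cdot}$ and $\opn{\cdot}$ for the Euclidean, Frobenius and operator norms. Lipschitz constants of functions of matrices refer to $\fn{\cdot}$. For $A,B\in\R^{n\times d}$, let
\[
W(A,B)=n^{-1/2}\min_{\Pi}\fn{A-\Pi B},
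\]
where $\Pi$ ranges over the $n\times n$ permutation matrices. This is the 2-Wasserstein distance between the empirical measures of the rows. By the triangle inequality, $W$ is $n^{-1/2}$-Lipschitz in each argument.

We use the following textbook inequality \citep[Theorem 5.6]{blm}.

\begin{proposition}[Gaussian concentration]\label{prop:gauss}
If $\xi\sim N(0,I_N)$ and $F:\R^N\to\R$ is $L$-Lipschitz with $L>0$, then for all $t\ge0$,
\[
\PP\big(F(\xi)\ge\E F(\xi)+t\big)\le\exp\{-t^2/(2L^2)\}.
\]
\end{proposition}

\section{Estimation}\label{sec:est}

Let $X^1,\dots,X^n$ be i.i.d.\ copies of $X$, where $n\ge2$, and let $Z^1,\dots,Z^n$ be an i.i.d.\ sample from $Q$, independent of the data. For each node choose a permutation
\begin{equation}\label{eq:assign}
\hat\sigma_j\in\operatorname*{argmin}_{\sigma}\sum_{i=1}^n\|X_j^i-Z^{\sigma(i)}\|^2 .
\end{equation}
Denote by $Z$, $Y_j$ and $\hat Y_j$ the $n\times d$ matrices whose $i$th rows are, respectively, the reference point $Z^i$, the latent score $Y_j^i=T_j(X_j^i)$, and the estimated score $Z^{\hat\sigma_j(i)}$.

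The Winsorization map $w$ with threshold $\delta$ replaces each entry $a$ of a matrix by $\max\{-\delta,\min\{a,\delta\}\}$. It is 1-Lipschitz, and it is the identity when $\delta=\infty$. Let $H=I_n-n^{-1}1_n1_n\trans$ be the centering projection, so that
\[
S(A)=n^{-1}A\trans HA
\]
is the sample covariance matrix of the rows of $A$. The estimator of $\Sigma$ has blocks
\[
\hat\Sigma_{jk}=n^{-1}w(\hat Y_j)\trans H\,w(\hat Y_k).
\]
The choice $\delta=\sqrt{2\log n}$ gives the estimator in \eqref{eq:target}.

\section{Consistency and Convergence Rate}\label{sec:rate}

We work under the two conditions of \citet{zlx}. For some $\rho>0$ and every $j$:
\begin{itemize}
\item[(A1)] the map $\nabla\varphi_j$ is $\rho$-Lipschitz on $\R^d$;
\item[(A2)] the potential $\varphi_j$ is $\rho^{-1}$-strongly convex on $\R^d$.
\end{itemize}
These imply $\rho\ge1$ and, for all $x,h\in\R^d$,
\begin{equation}\label{eq:taylor}
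\frac{\|h\|^2}{2\rho}\le\varphi_j(x+h)-\varphi_j(x)-\langle T_j(x),h\rangle\le\frac{\rho\|h\|^2}{2}.
\end{equation}
The symbol $C_d$ denotes a constant depending on $d$ alone, not necessarily the same at each occurrence.

The first lemma says that the assignment \eqref{eq:assign} is, up to the factor $\rho$, as accurate as the best one available to someone who knows the latent scores.

\begin{lemma}\label{lem:stab}
Under (A1) and (A2), $\;n^{-1/2}\fn{\hat Y_j-Y_j}\le\rho\,W(Y_j,Z)$ for every $j$.
\end{lemma}

The right side compares two independent samples from $Q$. The second lemma gives its size.

\begin{lemma}\label{lem:match}
For every $j$, $\;\E W^2(Y_j,Z)\le C_d\,r_n^2$.
\end{lemma}

The third lemma is the source of the simplification. It controls the effect of estimating the scores, the effect of Winsorizing them, and the sampling fluctuation.

\begin{lemma}\label{lem:root}
Let $\Gamma\in\R^{q\times q}$ satisfy $\opn{\Gamma}\le4$, and let $\psi(t)=\sqrt{4+t}-2$. Then
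\[
f(A)=\psi\big(\fn{S(A)-\Gamma}\big)
\]
is $n^{-1/2}$-Lipschitz on all of $\R^{n\times q}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $n\ge2$, $1\le j,k\le p$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] For every threshold $\delta\in[\sqrt{2\log n},\infty]$,
\[
\PP\left(\fn{\hat\Sigma_{jk}-\Sigma_{jk}}\ge\varepsilon\right)
\le\exp\left\{-\frac{n}{36\rho^2}\left[\big(\psi(\varepsilon)-C_d\rho\,r_n\big)_+\right]^2\right\}.
\]
\item[(b)] For $\delta=\sqrt{2\log n}$,
\[
\PP\left(\fn{\hat\Sigma_{jk}-\Sigma_{jk}}\ge\varepsilon\right)
\le\exp\left\{-\frac{n\left[\big(\varepsilon-C_d\rho\,r_n\sqrt{\log n}\big)_+\right]^2}{1440\,\rho^2\,d\log n}\right\}.
\]
\end{itemize}
Both bounds hold for $\max_{j,k}\fn{\hat\Sigma_{jk}-\Sigma_{jk}}$ when the right side is multiplied by $p^2$.
\end{theorem}

Since $\log n\le2\log^2n$ for $n\ge2$, part (b) implies \eqref{eq:target} and its version for the maximum, for all $\varepsilon>0$. The constant in the exponent can be taken to be $c=1/(2880\rho^2)$, and $C$ depends only on $d$ and $\rho$.

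Part (a) says more. Given $x>0$, put $t=C_d\rho\,r_n+6\rho\sqrt{(2\log p+x)/n}$. As $\psi^{-1}(t)=4t+t^2$, all blocks have error at most $4t+t^2$ with probability at least $1-e^{-x}$. Hence, for fixed $d$ and $\rho$, and $\log p=o(n)$,
\[
\max_{j,k}\fn{\hat\Sigma_{jk}-\Sigma_{jk}}=O_P\left(r_n+\sqrt{\frac{\log p}{n}}\right)=o_P(1),
\]
for every threshold in (a), including $\delta=\infty$.

\section{Conclusion}\label{sec:concl}

Under (A1) and (A2), covariance concentration for the cyclically monotone copula reduces to the concentration of one Lipschitz function of Gaussian variables. The resulting bound can replace \eqref{eq:target} wherever that inequality is used. We have not revisited the results of \citet{zlx} on graph selection or on the projected copula, and we do not claim that $r_n$ is the optimal rate for estimating $\Sigma_{jk}$.

\section*{Supplementary Material: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
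Drop the index $j$. Let $\varphi^*(z)=\sup_u\{\langle u,z\rangle-\varphi(u)\}$ and $D(x,z)=\varphi(x)+\varphi^*(z)-\langle x,z\rangle$. Substituting $u=x+h$ gives
\[
D(x,z)=\sup_h\Big\{\langle h,z-T(x)\rangle-\big[\varphi(x+h)-\varphi(x)-\langle T(x),h\rangle\big]\Big\},
\]
so by \eqref{eq:taylor},
\[
\frac{\|z-T(x)\|^2}{2\rho}\le D(x,z)\le\frac{\rho\|z-T(x)\|^2}{2}.
\]
The costs $2D(x,z)$ and $\|x-z\|^2$ differ by a function of $x$ plus a function of $z$, so they have the same optimal assignments. For any permutation $\sigma$, therefore,
\[
\sum_i\|Z^{\hat\sigma(i)}-Y^i\|^2
\le2\rho\sum_iD(X^i,Z^{\hat\sigma(i)})
\le2\rho\sum_iD(X^i,Z^{\sigma(i)})
\le\rho^2\sum_i\|Z^{\sigma(i)}-Y^i\|^2 .
\]
Minimize over $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:match}]
Let $\mathcal D_\ell$ be the partition of $\R^d$ into the cubes $2^{-\ell}(v+[0,1)^d)$, $v\in\mathbb Z^d$. For a cube $B$ put
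\[
N_B=\big|\#\{i:Y_j^i\in B\}-\#\{i:Z^i\in B\}\big|,\qquad R_B=\sup_{x\in B}\|x\| .
\]
The two counts are independent $\mathrm{Binomial}(n,Q(B))$ variables, so $\E N_B\le\sqrt{2nQ(B)}$. The constant $K=\sum_{B\in\mathcal D_0}(1+R_B^2)\sqrt{Q(B)}$ is finite by the decay of the Gaussian density, and depends only on $d$. Applying the Cauchy--Schwarz inequality to the $2^{\ell d}$ subcubes of each unit cube, we get
\begin{equation}\label{eq:counts}
\sum_{B\in\mathcal D_\ell}\E N_B\le K\sqrt{2n}\;2^{\ell d/2}\qquad(\ell\ge0).
\end{equation}

Let $m=\lfloor d^{-1}\log_2n\rfloor$, and match the samples in stages $\ell=m,m-1,\dots,0$. At stage $\ell$, within each cube of $\mathcal D_\ell$, pair unmatched points of one sample with unmatched points of the other for as long as possible. The partitions are nested, so every pair formed so far lies in a single cube of $\mathcal D_\ell$. Hence exactly $N_B$ points of $B\in\mathcal D_\ell$ are unmatched after stage $\ell$. After stage $0$, match the remaining points arbitrarily.

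Stage $m$ forms at most $n$ pairs, each of squared length at most $d4^{-m}$. For $1\le\ell\le m$, stage $\ell-1$ forms at most $\sum_{B\in\mathcal D_\ell}N_B$ pairs, each of squared length at most $d4^{1-\ell}$. For the remaining pairs use $\|y-z\|^2\le2\|y\|^2+2\|z\|^2$. Altogether,
\[
nW^2(Y_j,Z)\le nd4^{-m}+\sum_{\ell=1}^md4^{1-\ell}\sum_{B\in\mathcal D_\ell}N_B+2\sum_{B\in\mathcal D_0}R_B^2N_B .
\]
By \eqref{eq:counts} and the definition of $K$,
\[
\E W^2(Y_j,Z)\le C_d\Big(n^{-2/d}+n^{-1/2}\sum_{\ell=0}^m2^{\ell(d-4)/2}\Big).
\]
The last sum is at most $C_d$ if $d<4$, equals $m+1$ if $d=4$, and is at most $C_dn^{1/2-2/d}$ if $d>4$. In each case the right side is at most $C_dr_n^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:root}]
For $A,\Delta\in\R^{n\times q}$, put $a=2+f(A)$ and $b=n^{-1/2}\fn{\Delta}$. Then
\[
n^{-1}\opn{HA}^2=\opn{S(A)}\le4+\fn{S(A)-\Gamma}=a^2 .
\]
Hence the matrix
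\[
S(A+\Delta)-S(A)=n^{-1}\big(A\trans H\Delta+\Delta\trans HA+\Delta\trans H\Delta\big)
\]
has Frobenius norm at most $2ab+b^2$, and
\[
\big(2+f(A+\Delta)\big)^2=4+\fn{S(A+\Delta)-\Gamma}\le a^2+2ab+b^2=(a+b)^2 .
\]
Thus $f(A+\Delta)\le f(A)+b$. Exchanging $A$ and $A+\Delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $j$ and $k$, possibly equal, and form the $n\times2d$ matrices $Y=(Y_j,Y_k)$ and $\hat Y=(\hat Y_j,\hat Y_k)$. The rows of $Y$ are i.i.d.\ $N(0,\Gamma)$, where $\Gamma$ has diagonal blocks $I_d$ and upper right block $\Sigma_{jk}$. Since $\opn{\Sigma_{jk}}\le1$ by the Cauchy--Schwarz inequality, $\opn{\Gamma}\le2$. Let $f$ be the function of Lemma \ref{lem:root} for this $\Gamma$.

The matrix $\hat\Sigma_{jk}-\Sigma_{jk}$ is a block of $S(w(\hat Y))-\Gamma$. As $\psi$ is increasing and $w$ is 1-Lipschitz, Lemmas \ref{lem:root} and \ref{lem:stab} give
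\begin{equation}\label{eq:envelope}
\psi\big(\fn{\hat\Sigma_{jk}-\Sigma_{jk}}\big)\le f(w(\hat Y))\le F:=f(w(Y))+\rho W(Y_j,Z)+\rho W(Y_k,Z).
\end{equation}

\emph{The Lipschitz constant of $F$.} Only the law of $F$ matters from now on, so we may write $Y=G\Gamma^{1/2}$, where $G$ is $n\times2d$ and $(G,Z)$ has i.i.d.\ $N(0,1)$ entries. Each of the two block columns of $\Gamma^{1/2}$ has orthonormal columns. If $(G,Z)$ moves by $u$ in Frobenius norm, then $Y$ moves by at most $\sqrt2\,u$, and each of $(Y_j,Z)$ and $(Y_k,Z)$ moves by at most $u$. Each of $f(w(Y))$, $W(Y_j,Z)$ and $W(Y_k,Z)$ therefore changes by at most $\sqrt{2/n}\,u$. Since $\rho\ge1$, $F$ is a $3\rho\sqrt{2/n}$-Lipschitz function of $(G,Z)$.

\emph{The mean of $F$.} We have $S(Y)=n^{-1}Y\trans Y-\bar Y\bar Y\trans$, where $\bar Y\in\R^{2d}$ is the sample mean. The matrix $n^{-1}Y\trans Y$ has mean $\Gamma$, its $4d^2$ entries have variances $(1+\Gamma_{st}^2)/n\le2/n$, and $\E\|\bar Y\|^2=2d/n$. Thus
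\[
\E\fn{S(Y)-\Gamma}\le\frac{2\sqrt2\,d}{\sqrt n}+\frac{2d}n\le\frac{5d}{\sqrt n}.
\]
The standard normal density $\phi$ satisfies $\phi(t+\delta)\le e^{-\delta^2/2}\phi(t)\le\phi(t)/n$ for $t\ge0$. Summing over the $2nd$ entries of $Y$,
\[
\E\fn{w(Y)-Y}^2=2nd\cdot2\int_0^\infty t^2\phi(t+\delta)\,dt\le2d ,
\]
and the left side is zero if $\delta=\infty$. By Lemma \ref{lem:root} and $\psi(t)\le t/4$,
\[
\E f(w(Y))\le\tfrac14\E\fn{S(Y)-\Gamma}+n^{-1/2}\,\E\fn{w(Y)-Y}\le\frac{3d}{\sqrt n}.
\]
With Lemma \ref{lem:match} and $n^{-1/2}\le2r_n$, this gives $\E F\le C_d\rho\,r_n$. Part (a) now follows from \eqref{eq:envelope} and Proposition \ref{prop:gauss}.

\emph{Part (b).} Let $\delta=\sqrt{2\log n}$. The entries of $\hat\Sigma_{jk}$ are sample covariances of variables bounded by $\delta$, and the entries of $\Sigma_{jk}$ lie in $[-1,1]$. Hence $\fn{\hat\Sigma_{jk}-\Sigma_{jk}}\le d(2\log n+1)$, and we may assume $\varepsilon\le d(2\log n+1)$. Since $5\le8\log2$, we then have $4+\varepsilon\le10\,d\log n$, so
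\[
\psi(\varepsilon)=\frac{\varepsilon}{\sqrt{4+\varepsilon}+2}\ge\frac{\varepsilon}{\sqrt{40\,d\log n}} .
\]
Substituting this into (a) gives (b). The bounds for the maximum follow by a union bound over the $p^2$ blocks.
\end{proof}

\end{document}
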